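# Sample Based Generalization Bounds by Counting Triples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williamson, Shawe-Taylor, Schölkopf and Smola bounded the error of a large margin classifier by a covering number measured on the training sample alone. Their proof converts this number into a fat-shattering dimension, transfers the dimension to a double sample, and converts it back with a theorem of Alon, Ben-David, Cesa-Bianchi and Haussler. We give a short proof that needs none of these steps. It counts, in two ways, triples of halves of one double sample, and otherwise uses only the Cauchy–Schwarz inequality, Jensen's inequality and a union bound. The conclusion is also stronger: two logarithmic factors disappear, the cover may be taken at half the margin instead of an eighth, and no compactness hypothesis is needed.

**Index Terms:** margin bounds, empirical covering numbers, data-dependent bounds, double counting.

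## 1 Introduction

A margin bound says that a real valued function which separates the training data with room to spare will rarely err on new data, provided that it comes from a small class. In the arguments of Bartlett [5] and Shawe-Taylor *et al.* [11], the size of the class is a covering number on the training sample joined with an independent second sample. The learner never sees the second sample, so this number is usually replaced by its worst case value. Any advantage offered by the observed data is then lost.

Williamson, Shawe-Taylor, Schölkopf and Smola [14, Theorem 4.4] showed that the covering number on the training sample is enough (see also the earlier version [12]). The difficulty is that functions which are close on one half of a double sample can be far apart on the other. They overcome it through the fat-shattering dimension, which can be transferred from one half to the whole because a random split divides a shattered set fairly evenly. To return from the dimension to a covering number they invoke the combinatorial theorem of Alon *et al.* [2], at a cost of two logarithmic factors.

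The closest later work we know is that of Antos *et al.* [4], who obtain margin bounds from the empirical fat-shattering dimension using the concentration inequality of Boucheron, Lugosi and Massart [6]. That route also needs a theorem bounding covering numbers by a dimension. Such theorems have recently been sharpened [1, 3], but their $\ell_\infty$ versions necessarily depend on the sample size. Cortes, Mohri and Suresh [7] work with covering numbers directly, but their bounds involve the expected covering number on a double sample, which is not observed.

Our main result is Theorem 4.1, which bounds the error by a constant times $(1+\log \mathcal N+\log(1/\delta))/m$, where $\mathcal N$ is the observed covering number. The theorem of [14] follows, with its original constants, as Corollary 4.2. We never cover the double sample. Instead we suppose that many of its halves admit a misleading classifier, and consider three such halves at a time. The first supplies a cover, the second a function with many errors, and the third a function with a large margin. A small cover must often put the two functions in the same ball, while the errors of one and the margin of the other make this rare. Section 3 compares the two counts.

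The double sample and its swaps are due to Vapnik and Chervonenkis [13], and covers at half the margin appear in [5, 11]. Counting triples by Cauchy–Schwarz is a standard device, familiar from the Kővári–Sós–Turán theorem [9]. That two functions which often disagree are unlikely to agree on a random sample is the basis of Dudley's packing bound [8]. Panchenko [10] uses convexity to pass from two samples to one. We have not found these ideas combined as below, nor an earlier proof of the theorem that avoids a combinatorial dimension.

## 2 Background Definitions

We work in the setting of [14]. Fix a probability distribution $P$ on a space $X$, a target $t\colon X\to\{0,1\}$, a class $\mathcal F$ of real valued functions on $X$, and a threshold $\theta\in\mathbb R$. The classifier $T_\theta(f)$ outputs $1$ at $x$ if $f(x)>\theta$, and $0$ otherwise. We say that $f$ *errs* at $x$ if this output differs from $t(x)$. For $\mathbf x=(x_1,\dots,x_m)\in X^m$ put

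$$
\mathrm{er}_P(f)=P\{x: f\text{ errs at }x\},\qquad
\mathrm{Er}_{\mathbf x}(f)=|\{i: f\text{ errs at }x_i\}|.
$$

We write $\log$ for the base 2 logarithm and $\ln$ for the natural one.

**Definition 2.1 (Empirical Covering Numbers)** *For $\eta>0$, let $\mathcal N(\eta,\mathcal F,\mathbf x)$ be the least number of closed $\ell_\infty$ balls of radius $\eta$ in $\mathbb R^m$, with arbitrary centres, whose union contains $f_{|\mathbf x}=(f(x_1),\dots,f(x_m))$ for every $f\in\mathcal F$. It is $\infty$ if no finite number suffices.*

**Definition 2.2 (Margin)** *For $\gamma>0$, a function $f$ has* margin $\gamma$ on $\mathbf x$ *if $\mathrm{Er}_{\mathbf x}(f)=0$ and $\gamma<\min_i|f(x_i)-\theta|$.*

We need only one property of margins:

$$
\text{if $g$ has margin $\gamma$ on $\mathbf x$ and $f$ errs at $x_i$, then } |f(x_i)-g(x_i)|>\gamma. \tag{1}
$$

Indeed, if $t(x_i)=1$ then $g(x_i)>\theta+\gamma$ and $f(x_i)\le\theta$. If $t(x_i)=0$ then $g(x_i)<\theta-\gamma$ and $f(x_i)>\theta$.

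As is customary, and implicit in [14], we assume that the events defined by quantifying over $\mathcal F$ are measurable. This concerns only the set $B$ and the function $\varphi$ in Proposition 3.2 and its proof. No measurable selection of functions or covers is needed.

## 3 Counting Triples on a Double Sample

Given $\mathbf x,\mathbf y\in X^m$ and $s\in\{0,1\}^m$, let $(\mathbf x^s,\mathbf y^s)$ be obtained from $(\mathbf x,\mathbf y)$ by exchanging $x_i$ and $y_i$ whenever $s_i=1$. The following deterministic lemma is the heart of the proof.

**Lemma 3.1 (Counting Triples)** *Fix $\mathbf x,\mathbf y\in X^m$, a positive integer $N$ and a set $S\subseteq\{0,1\}^m$. Suppose that for each $s\in S$ we are given $f_s\in\mathcal F$ with margin $\gamma_s$ on $\mathbf x^s$, where $\mathcal N(\gamma_s/2,\mathcal F,\mathbf x^s)\le N$. Let $k_s=\mathrm{Er}_{\mathbf y^s}(f_s)$. Then*

$$
\left(\frac{|S|}{2^m}\right)^3\le \frac{3N}{2^m}\sum_{s\in S}\left(\frac34\right)^{k_s}.
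$$

**Proof** List $S$ in order of nonincreasing $\gamma_s$. For $r\in S$, let $S_r$ consist of $r$ and the elements listed before it. Cover $\mathcal F$ on $\mathbf x^r$ by at most $N$ balls of radius $\gamma_r/2$, and assign each $s\in S_r$ to one ball containing $(f_s)_{|\mathbf x^r}$.

Call an ordered triple $(r,s,u)\in S^3$, with repetitions allowed, a *collision* if $s$ and $u$ belong to $S_r$ and are assigned to the same ball of the cover for $r$. In that case

$$
|f_s-f_u|\le\gamma_r\le\gamma_u\quad\text{at every point of }\mathbf x^r. \tag{2}
$$

Let $C$ be the number of collisions.

*Lower bound.* The number of collisions with a given $r$ is a sum of at most $N$ squares, of numbers adding up to $|S_r|$. By Cauchy–Schwarz,

$$
C\ge\sum_{r\in S}\frac{|S_r|^2}{N}=\frac{1^2+2^2+\dots+|S|^2}{N}\ge\frac{|S|^3}{3N}.
$$

*Upper bound.* Fix $s$, and let $i$ be one of the $k_s$ indices such that $f_s$ errs at $y_i^s$. No collision $(r,s,u)$ has $r_i=u_i=1-s_i$. Otherwise $y_i^s=x_i^u=x_i^r$, and (1) would give $|f_s-f_u|>\gamma_u$ at this point, contradicting (2). So the pair $(r_i,u_i)$ has at most three possible values at each of these $k_s$ indices, and at most four at every other index. Hence

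$$
C\le\sum_{s\in S}3^{k_s}4^{m-k_s}.
$$

Compare the two bounds and divide by $8^m$. ∎

Averaging the lemma over the double sample gives a tail bound.

**Proposition 3.2 (Misleading Samples)** *Fix a positive integer $N$ and $\epsilon>0$. Call $f\in\mathcal F$ a* witness *for $\mathbf x\in X^m$ if $\mathrm{er}_P(f)>\epsilon$ and there is $\gamma>0$ such that $f$ has margin $\gamma$ on $\mathbf x$ and $\mathcal N(\gamma/2,\mathcal F,\mathbf x)\le N$. The set $B$ of samples that have a witness satisfies*

$$
P^m(B)\le\sqrt{3N}\,e^{-\epsilon m/8}.
$$

**Proof** Let $p=P^m(B)$. For $\mathbf x\in B$, let $\varphi(\mathbf x,\mathbf y)$ be the minimum of $(3/4)^{\mathrm{Er}_{\mathbf y}(f)}$ over the witnesses $f$ for $\mathbf x$. The minimum exists because there are at most $m+1$ possible values. For $\mathbf x\notin B$ put $\varphi(\mathbf x,\mathbf y)=0$.

Given $\mathbf x,\mathbf y$, apply Lemma 3.1 to $S=\{s:\mathbf x^s\in B\}$, taking for $f_s$ a witness for $\mathbf x^s$ that attains $\varphi(\mathbf x^s,\mathbf y^s)$. This gives

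$$
\left(\frac{|S|}{2^m}\right)^3\le\frac{3N}{2^m}\sum_{s\in\{0,1\}^m}\varphi(\mathbf x^s,\mathbf y^s).
$$

Now draw $(\mathbf x,\mathbf y)$ from $P^{2m}$. Every $(\mathbf x^s,\mathbf y^s)$ has this same distribution, so $|S|/2^m$ has mean $p$, and Jensen's inequality yields

$$
p^3\le 3N\,\mathbb E\,\varphi(\mathbf x,\mathbf y). \tag{3}
$$

For fixed $\mathbf x\in B$, take any one witness $f$. As the $y_i$ are independent,

$$
\mathbb E_{\mathbf y}\,\varphi(\mathbf x,\mathbf y)\le\mathbb E_{\mathbf y}\left(\frac34\right)^{\mathrm{Er}_{\mathbf y}(f)}=\left(1-\frac{\mathrm{er}_P(f)}4\right)^m\le e^{-\epsilon m/4}.
$$

Since $\varphi$ vanishes when $\mathbf x\notin B$, inequality (3) gives $p^3\le 3Np\,e^{-\epsilon m/4}$, and the claim follows. ∎

## 4 Generalization Bounds from the Observed Cover

Proposition 3.2 already allows the margin to depend on the data. It remains to allow the same for $N$.

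**Theorem 4.1 (Error Bound via the Cover at Half the Margin)** *Let $\mathcal F$ be a class of real valued functions, $\theta\in\mathbb R$, $m\ge1$ and $0<\delta<1$. With probability at least $1-\delta$ over $\mathbf x\sim P^m$, for every $\gamma>0$ and every $f\in\mathcal F$ with margin $\gamma$ on $\mathbf x$,*

$$
\mathrm{er}_P(f)\le\frac{9V+13+8\ln(1/\delta)}{m},\qquad\text{where } V=\lfloor\log\mathcal N(\gamma/2,\mathcal F,\mathbf x)\rfloor .
$$

**Proof** There is nothing to prove when $V=\infty$. For each integer $v\ge0$, let $B_v$ be the set of Proposition 3.2 with $N=2^{v+1}$ and $\epsilon=(9v+13+8\ln(1/\delta))/m$. If the bound fails for some $f$ and $\gamma$ with $V=v$, then $\mathbf x\in B_v$. Since $\sqrt6\,e^{-13/8}<0.49$ and $\sqrt2\,e^{-9/8}<0.46$,

$$
P^m(B_v)\le\delta\cdot\sqrt6\,e^{-13/8}\left(\sqrt2\,e^{-9/8}\right)^{v}\le\delta\,2^{-v-1}.
$$

These probabilities sum to at most $\delta$. ∎

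We now recover the main theorem of [14]. It is stated there for *sturdy* classes, those whose restriction to every finite sample is compact. We do not need that hypothesis.

**Corollary 4.2 (Theorem 4.4 of [14])** *Let $\alpha(U,\delta)=3.08\left(1+\frac1U\ln\frac1\delta\right)$. With probability at least $1-\delta$ over $\mathbf x\sim P^m$, the following holds for every $f\in\mathcal F$ with $\mathrm{Er}_{\mathbf x}(f)=0$ and every $0<\gamma<\min_i|f(x_i)-\theta|$. If $U=\lfloor\log\mathcal N(\gamma/8,\mathcal F,\mathbf x)\rfloor$ lies in $[1,5em]$, then $\mathrm{er}_P(f)$ is at most*

$$
\epsilon(m,U,\delta)=\frac2m\left(U\left(1+\alpha(U,\delta/2)\log\frac{5em}{U}\,\log(17m)\right)+\log\frac{16m}{\delta}\right).
$$

**Proof** If $m<U\le5em$, then $\epsilon(m,U,\delta)\ge2U/m>1$ and the bound is trivial. Suppose $1\le U\le m$. Then $\log(5em/U)>3$ and $\log(17m)>4$. Also $V\le U$, because covering numbers do not increase with the radius. Therefore

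$$
m\,\epsilon(m,U,\delta)\ge72\left(U+\ln\frac2\delta\right)\ge9V+13+8\ln\frac1\delta ,
$$

and Theorem 4.1 applies. ∎

The range given for $U$ only makes explicit a convention of [14], whose proof treats $1\le U\le 2m$ and regards the bound as trivial for larger $U$. Some such convention is necessary, since the formula is undefined at $U=0$ and becomes negative for sufficiently large $U>5em$. Theorem 4.1 itself holds for every value of $V$.

Compared with the proof in [14], we have dispensed with the fat-shattering dimension, its transfer to the double sample, and the theorem of Alon *et al.* We also need no truncation of the class and no separate symmetrization lemma. The compactness argument that handles a data-dependent margin in [14] is replaced by sorting the finite set $S$, which costs the factor 3 in Lemma 3.1. Finally, the remark after Theorem 5.2 of [14] raises the possibility of replacing the scale $\gamma/8$ by $\gamma/2$. Theorem 4.1 shows that this can be done.

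For a class $H$ of $\{0,1\}$-valued functions, taking $\theta=1/2$ and $\gamma=1/4$ gives $V=\lfloor\log|H_{|\mathbf x}|\rfloor$, where $H_{|\mathbf x}$ is the set of labellings that $H$ induces on the sample. In this special case a bound of the same order can also be derived from the concentration of the VC entropy proved in [6].

The term $V/m$ cannot be improved by more than a constant factor. To see this, let $1\le d\le m$ and $X=\{0,1,\dots,d\}$. Give each nonzero point mass $1/(2m)$, put the remaining mass on $0$, and let $t\equiv0$. Let $H$ consist of the indicators of subsets of $\{1,\dots,d\}$, so that $V\le d$. The expected number of nonzero sample points is $d/2$. By Markov's inequality, with probability at least $1/3$ the sample misses at least $d/4$ of the points $1,\dots,d$. The indicator of these missed points then has margin $1/4$ on the sample and error at least $d/(8m)$.

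## 5 Conclusions

We have proved the sample based bound of [14] by one double count and one averaging step. The proof makes no attempt to infer a covering number on unseen data. It shows directly that samples which have both a small cover and a misleading large margin classifier are rare.

Any upper estimate of the observed covering number can be substituted into Theorem 4.1. This includes estimates from the eigenvalues of a Gram matrix, such as those developed for support vector machines in Section 5 of [14]. We have not tried to optimize the numerical constants.
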